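# Critical Behavior in Optimal Aggregation of Independent Noisy Observations of a Binary Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors observe a uniform binary source through independent bit flips of probability $p$, $0<p<1/2$, and share a system capacity $\lambda$. We ask how many of them are worth deploying when the compression codes, the block length and the joint decoder are unrestricted. We find the minimum bit error probability up to a factor $1+o(1)$ as $\lambda$ and the number of sensors (odd or unlimited) diverge at any relative speed. The solution has a continuous phase transition at $p_c=\sin^2(\pi/8)\approx0.146$. The number of sensors needed to come within a fixed factor of the best error grows as $\lambda$ below $p_c$, as $\lambda^{3/2}$ at $p_c$, and as $\lambda^2$ above $p_c$. Above $p_c$, with unlimited sensors, the minimum error is a single complementary error function, up to a relative correction exponentially small in $\lambda$.

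PACS numbers: 89.70.-a, 64.60.-i, 02.50.Cw

---

This letter determines, for the basic binary model of data aggregation, how many sensors it takes to make full use of a large communication capacity. Telescope arrays, compound eyes and wireless sensor networks all face a choice between reporting a few observations accurately and reporting many coarsely. A designer needs to know which choice is better, and whether the answer would survive a change of coding method.

In information theory this setting is the CEO problem. For discrete sources, Berger, Zhang and Viswanathan [1] let the number of sensors diverge first, and expressed the exponential decay rate of the error as an optimization over auxiliary channels; see [2] for a recent refinement. Exact solutions are known for Gaussian sources [3], erasure noise with erasure distortion [4], and logarithmic loss [5], but they do not cover bit errors under bit flips. For symbol-by-symbol quantizers, identical sensors are known to give the best exponent in binary detection [6]. Murayama and Davis [7] made the number of sensors the variable of interest. For identical sensors, independent decompression and majority vote, they found a critical noise beyond which the best rate per sensor vanishes. Its value, $0.295$ in a Gaussian approximation, became $0.211$ in their later large deviation analysis [8]. These works leave open whether the transition belongs to that architecture or to the aggregation problem itself.

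Here we show that the transition persists when all codes are allowed, and we locate it exactly. Above the critical noise, any number of sensors $L\gg\lambda$ attains the optimal exponent, so the exponent cannot tell how many are needed. We therefore find the asymptotic error probability itself, as a function of both $\lambda$ and $L$.

Let $X=(X_1,\dots,X_M)$ be uniform on $\{\pm1\}^M$. Sensor $a=1,\dots,L$ sees a copy $Y(a)$ of $X$ in which each bit is flipped independently with probability $p\in(0,1/2)$. It sends a message $Z(a)$, an arbitrary function of $Y(a)$ with at most $e^{MR_a}$ values, where $\sum_aR_a\le\lambda$. Rates are in nats. The estimate $\hat X$ is an arbitrary function of all the messages. We write $p_e(\lambda,L)$ for the infimum of $M^{-1}\sum_\mu\Pr(\hat X_\mu\ne X_\mu)$ over all $M$ and all codes. It is nonincreasing in $L$, with limit $p_e(\lambda,\infty)$.

Put $\theta=1-2p$ and $t=\theta^2$, and let $h$ be the binary entropy. A report compressed with distortion $D$ has correlation $y=\theta(1-2D)$ with the source. We measure its benefit and cost by

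$$b(y)=-\tfrac12\ln(1-y^2),\qquad c(y)=h\Big(\frac{1-y}{2}\Big)-h\Big(\frac{1-y/\theta}{2}\Big),\qquad |y|\le\theta, \tag{1}$$

and define

$$E=\max_{0\le y\le\theta}\frac{b(y)}{c(y)} . \tag{2}$$

At $y=0$ the ratio means its limit $E_0=t/(1-t)$. Lemma 1 shows that the maximizer $x^*$ is unique and continuous in $p$. It vanishes exactly when $t\le1/2$, that is, when

$$p\ge p_c=\tfrac12\big(1-2^{-1/2}\big)=\sin^2(\pi/8).$$

Write $C=\lambda-\ln2$, and define an operating point $x\in[x^*,\theta]$ and a total benefit $B$ by

$$\begin{cases}x=x^*,\quad B=EC, & C/L\le c(x^*),\\[2pt] c(x)=\min\{C/L,\,c(\theta)\},\quad B=Lb(x), & C/L>c(x^*).\end{cases} \tag{3}$$

The first case includes $L=\infty$. Finally, let $G(A)=\frac12\operatorname{erfc}\sqrt A$. Our results make three points.

(1) *One asymptotic law covers all noise levels and all ratios of capacity to system size.*

**Theorem 1.** Let $\lambda\to\infty$, and let $L$ be infinite or tend to infinity through odd values. Uniformly for $p$ in any closed subinterval of $(0,1/2)$,

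$$p_e(\lambda,L)=(1+o(1))\,K(x)\,\frac{e^{-B}}{\sqrt{4\pi B}},\qquad K(x)=\frac{\sqrt{2(1-x^2)\,b(x)}}{x},\quad K(0)=1. \tag{4}$$

(2) *The required system size changes its scaling at $p_c$.*

**Corollary.** Fix $p$ and $\delta>0$. Let $L_\delta$ be the least $L$ with $p_e(\lambda,L)\le e^\delta p_e(\lambda,\infty)$. As $\lambda\to\infty$,

$$L_\delta\sim\begin{cases}\lambda/c(x^*), & p<p_c,\\[3pt] \sqrt{8/(15\delta)}\;\lambda^{3/2}, & p=p_c,\\[3pt] \dfrac{t(1-2t)}{3(1-t)^2\delta}\,\lambda^2, & p>p_c.\end{cases} \tag{5}$$

If instead $1-2t=\rho/\sqrt\lambda$ with $\rho$ fixed, and $\lambda^{3/2}/L\to z_0\in[0,\infty)$ with $L$ odd or infinite, then

$$\ln\frac{p_e(\lambda,L)}{G(E_0C)}\to\min_{z\ge z_0}\Big(\frac23\rho z+\frac8{15}z^2\Big). \tag{6}$$

(3) *In the large-scale phase a Gaussian law holds with exponential accuracy.*

**Theorem 2.** Fix $p\in(p_c,1/2)$. For all sufficiently large $\lambda$, the error $p_e=p_e(\lambda,\infty)$ satisfies $G\big(E_0[C+h(p_e)]\big)\le p_e\le G(E_0C)$. Consequently

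$$p_e(\lambda,\infty)=\Big[1-O\big(\sqrt\lambda\,e^{-E_0\lambda}\big)\Big]\;\frac12\operatorname{erfc}\sqrt{\frac{(1-2p)^2}{4p(1-p)}\,(\lambda-\ln2)} . \tag{7}$$

We now give the analysis. The noise stays in a fixed closed subinterval of $(0,1/2)$, and $\langle\cdot\rangle$ denotes expectation. The letter $k$ denotes positive constants that may change from line to line. These, and the constants implied by $O$ and $\asymp$, never depend on the number of sensors.

The transition originates in the marginal cost $\sigma=c'/b'$, which is

$$\sigma(y)=\frac{1-y^2}{y}\Big[\frac1\theta\operatorname{artanh}\frac y\theta-\operatorname{artanh}y\Big]=\alpha_1+\sum_{j\ge1}(\alpha_{j+1}-\alpha_j)y^{2j},\qquad \alpha_j=\frac{t^{-j}-1}{2j-1}.$$

Note that $1/\sigma$ is jointly continuous in $(p,y)$ for $0\le y\le\theta$, and vanishes at $y=\theta$.

**Lemma 1.** The ratio $b/c$ increases strictly on $[0,x^*]$ and decreases strictly on $[x^*,\theta]$. The point $x^*<\theta$ is continuous in $p$, and is zero exactly when $t\le1/2$. For $x\in[x^*,\theta]$ put $s=1/\sigma(x)$ and $q=b(x)-sc(x)$. Then $0\le s\le E$ and $q\ge0$, with $(s,q)=(E,0)$ at $x=x^*$. Moreover,

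$$d(y):=q+sc(y)-b(y)\ge0\qquad(|y|\le\theta), \tag{8}$$

and $d$ increases strictly on $[x,\theta]$.

*Proof.* The difference $\alpha_{j+1}-\alpha_j$ has the sign of

$$\frac12-\frac{t+t^2+\dots+t^j}{2j-1},$$

which increases strictly in $j$ from $\frac12-t$ toward $\frac12$. If $t\le1/2$, then $\sigma$ is strictly increasing. If $t>1/2$, the coefficients of $\sigma'$ change sign once, so $\sigma'$ divided by a suitable power of $y$ is strictly increasing. In that case $\sigma$ first decreases and then increases to infinity.

The function $\sigma b-c$ vanishes at $0$, has derivative $\sigma'b$, and diverges at $\theta$. For $t\le1/2$ it is positive on $(0,\theta)$. For $t>1/2$ it changes sign once, from negative to positive, at a point where $\sigma$ is already increasing. It has the sign of $(c/b)'$ and of $q$, which gives the claims on $x^*$, $s$ and $q$. Continuity of $x^*$ follows from uniqueness of the maximizer.

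Finally, $d$ is even, $d(0)=q\ge0$, $d(x)=0$ and $d'=b'(s\sigma-1)$. On $[0,x]$, therefore, $d$ either decreases, or increases and then decreases. On $[x,\theta]$ it increases strictly. ∎

The upper bounds come from the majority vote of [7], with independent decompression replaced by joint decompression. We use the Berger–Tung theorem [9]: if single letters $Y(a)$ pass through independent finite channels with outputs $U(a)$, then any sum rate above $I(Y;U)$ achieves, as $M\to\infty$, the error probability of any fixed function of the $U(a)$.

*Proof of the upper bounds.* Use an odd number $\ell=2n+1\le L$ of sensors, with binary symmetric channels such that $\langle XU(a)\rangle=y>0$. Then $I(Y;U)=I(X;U)+\ell c(y)<\ln2+\ell c(y)$. Whenever $\ell c(y)\le C$, majority vote therefore gives

$$p_e(\lambda,L)\le\frac{\ell}{2^\ell}\binom{2n}{n}\int_y^1(1-r^2)^n\,dr=\Big[1+O\Big(\frac1{\ell y^2}\Big)\Big]K(y)\frac{e^{-\ell b(y)}}{\sqrt{4\pi\ell b(y)}} . \tag{9}$$

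The last step uses Stirling's formula and one integration by parts.

In Theorem 1 we have $B\to\infty$, since $B\ge\min\{kC,Lb(\theta)\}$. In the second case of (3), take $\ell=L$ and $y=x$. In the first case with $x^*>0$, let $\ell$ be the least odd integer not below $C/c(x^*)$, and choose $y\le x^*$ with $\ell c(y)=C$. Then $\ell[c(x^*)-c(y)]\le2c(x^*)$, so $x^*-y\to0$ and

$$B-\ell b(y)=\ell\int_y^{x^*}c'(r)\Big[\frac1{\sigma(r)}-\frac1{\sigma(x^*)}\Big]dr\to0 .$$

The remaining case is $x^*=0$, $L=\infty$. At fixed $C$, let $\ell\to\infty$ with $\ell c(y)=C$. Then $\ell y^2\to2E_0C$, and the central limit theorem gives $p_e(\lambda,\infty)\le G(E_0C)$. Since $G(B)\sim e^{-B}/\sqrt{4\pi B}$, this completes the upper bounds in both theorems. ∎

For the lower bounds we reduce a block code to tests of a single bit. The reduction is the conditioning argument of [1, 4]. Call a finite family of independent, finitely valued, zero-mean variables $\xi_a\in[-\theta,\theta]$ a *panel*. Its cost and error are

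$$\Gamma=\sum_a\langle c(\xi_a)\rangle,\qquad P=\frac12\Big\langle\min\Big\{\prod_a(1+\xi_a),\ \prod_a(1-\xi_a)\Big\}\Big\rangle .$$

**Lemma 2.** A code with $L$ sensors, capacity $\lambda$ and bit error probability $\epsilon$ yields a probability distribution on panels of size $L$, whose average error is at most $\epsilon$ and whose average cost is at most $C+h(\epsilon)$.

*Proof.* Given $X$, all the bits $Y_\mu(a)$ are independent. Together with Fano's inequality, this gives

$$M\lambda\ge I(X;Z)+\sum_aI(Y(a);Z(a)\mid X)\ge M[\ln2-h(\epsilon)]+\sum_{\mu,a}I(Y_\mu(a);Z(a)\mid X).$$

Fix $\mu$ and condition on the value of $W=(X_\nu)_{\nu\ne\mu}$. Then $X_\mu\to Y_\mu(a)\to Z(a)$ are Markov chains, independent given $X_\mu$. Let $\pi_a$ be the law of $Z(a)$, and let $\xi_a(z)$ be the mean of $X_\mu$ given $Z(a)=z$. The corresponding mean of $Y_\mu(a)$ is $\xi_a(z)/\theta$. Drawing each $z$ independently from $\pi_a$ defines a panel, and

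$$I(Y_\mu(a);Z(a)\mid X_\mu)=I(Y_\mu(a);Z(a))-I(X_\mu;Z(a))=\langle c(\xi_a)\rangle .$$

Given $X_\mu=\pm1$, the message $Z(a)$ has law $\pi_a(1\pm\xi_a)$. Hence $P$ is the least error of a decoder that knows $W$ and all the messages. Average over $\mu$ and $W$. ∎

The members of a panel may be unequal, asymmetric and arbitrarily numerous, so we need estimates that hold uniformly over panels. Define

$$A=\sum_a\langle b(\xi_a)\rangle,\qquad \Sigma=\sum_a\operatorname{Var}(\xi_a^2),\qquad u_a=\operatorname{artanh}\xi_a,\qquad S=\sum_au_a,$$

and $\Psi(\tau)=\prod_a\langle e^{\tau u_a}\operatorname{sech}u_a\rangle$. Suppose $A>0$; otherwise $P=1/2$. Then $\ln\Psi$ is strictly convex and $\Psi(\pm1)=1$. From now on $\tau\in(-1,1)$ is its minimizer.

As in the method of Bahadur and Rao [10], let $\langle\cdot\rangle_\tau$ denote the product law obtained by weighting each $u_a$ with $e^{\tau u_a}\operatorname{sech}u_a$. Under this law $S$ has mean zero. We call its variance $V$ and its characteristic function $\varphi$. Since $1\pm\xi_a=e^{\pm u_a}\operatorname{sech}u_a$,

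$$P=\tfrac12\Psi(\tau)\,\langle f(S)\rangle_\tau,\qquad f(r)=e^{-|r|-\tau r}. \tag{10}$$

The first inequality of the next lemma rules out any gain in the exponent from asymmetric compression. It bounds the Chernoff information by $A$, which is a sum of arithmetic–geometric mean divergences [11].

**Lemma 3.** We have $\Psi(\tau)\ge e^{-A+k\Sigma}$, $V\asymp A$, $\tau^2=O(\Sigma/A)$, and

$$P\ge k\,e^{-A+k\Sigma}/\sqrt{1+A}. \tag{11}$$

*Proof.* Consider one member $\xi=\tanh u$. Put $g=(\tanh u)/u$ and $m=\ln[(\sinh u)/u]$, so that $\ln g-m=-b(\xi)$. Under the law weighted by $g$, the variable $u$ has mean zero, because $\langle gu\rangle=\langle\xi\rangle=0$. Jensen's inequality for that law gives

$$\langle e^{\tau u}\operatorname{sech}u\rangle=\langle g\,e^{\tau u-m}\rangle\ge\langle g\rangle e^{-\langle gm\rangle/\langle g\rangle}\ge\langle g\rangle e^{-\langle m\rangle}.$$

The last step holds because $g$ decreases and $m$ increases with $|u|$. Since $0<g\le1$, we also have $\ln\langle g\rangle\ge\langle\ln g\rangle+\frac12\operatorname{Var}g$. The derivative of $g=(1+\xi^2/3+\xi^4/5+\cdots)^{-1}$ with respect to $\xi^2$ is bounded away from zero, so $\operatorname{Var}g\ge k\operatorname{Var}(\xi^2)$. Multiplying over the panel proves the bound on $\Psi$.

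For all tilting parameters in $[-1,1]$, each weight lies between positive constants. Hence $(\ln\Psi)''\asymp\sum_a\operatorname{Var}u_a\asymp A$ on that interval, and in particular $V\asymp A$. Next, $\langle u\operatorname{sech}u\rangle=\operatorname{Cov}(\xi,u/\sinh u)$, and $u/\sinh u$ is a Lipschitz function of $\xi^2$. By Cauchy–Schwarz, $(\ln\Psi)'(0)=O(\sqrt{A\Sigma})$. This gives the bound on $\tau$.

The $u_a$ are bounded, so the tilted distribution function of $S/\sqrt V$ is within $O(V^{-1/2})$ of the normal one, by the Berry–Esseen theorem. For a large enough constant $r$, the event $|S|\le r$ thus has tilted probability at least $V^{-1/2}$ when $V\ge r^2$. When $V<r^2$, the event $|S|\le2r$ has probability at least $3/4$. Now (10) gives (11). ∎

A code can lower $\langle f(S)\rangle_\tau$ by confining $S$ to a lattice that avoids the origin, as an odd majority vote does. To bound this effect for all panels we use a theorem of Graham and Vaaler [12]. After rescaling, it states that for $\beta,v>0$ there is a continuous integrable function $F(r)\le e^{-\beta|r|}$ whose transform $\hat F(\omega)=\int F(r)e^{-i\omega r}dr$ satisfies

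$$\hat F(\omega)=0\quad(|\omega|>\pi/v),\qquad \hat F(0)=2v/\sinh(\beta v). \tag{12}$$

We also use a standard majorant from the theory of concentration functions [13]. With $u_a'$ an independent copy of $u_a$ under the tilted law,

$$|\varphi(\omega)|\le\chi(\omega):=\exp\Big[-\tfrac12\sum_a\big\langle1-\cos\omega(u_a-u_a')\big\rangle_\tau\Big]. \tag{13}$$

**Lemma 4.** Fix $\bar x\in(0,1)$. Along any sequence of panels with $A\to\infty$, $\Sigma=O(1)$ and $\sum_a\Pr(|\xi_a|>\bar x)=O(1)$,

$$P\ge[K(\bar x)-o(1)]\,e^{-A}/\sqrt{4\pi A}.$$

*Proof.* Let $\bar u=\operatorname{artanh}\bar x$. By Lemma 3, $\tau\to0$. Weighting by $\operatorname{sech}u$ cannot increase the mean of $u^2$, and $u^2/b(\xi)=u^2/\ln\cosh u$ increases with $|u|$. Therefore

$$V\le(1+o(1))\sum_a\langle u_a^2\rangle\le(1+o(1))\,\bar u^2A/b(\bar x). \tag{14}$$

Fix $v>\bar u$ and $\beta>1$, and let $|\omega|\le\pi/v$. If $|u_a|,|u_a'|\le\bar u$, then $|\omega(u_a-u_a')|\le2\pi\bar u/v<2\pi$, so $1-\cos\omega(u_a-u_a')\ge k\omega^2(u_a-u_a')^2$. The other outcomes contribute $O(1)$ to $\sum_a\langle(u_a-u_a')^2\rangle_\tau=2V$. By (13), $|\varphi(\omega)|\le e^{-kV\omega^2}$ for large $A$.

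The central limit theorem gives $\varphi(\omega/\sqrt V)\to e^{-\omega^2/2}$. Eventually $1+|\tau|\le\beta$, so $f\ge F$. By dominated convergence,

$$\langle f(S)\rangle_\tau\ge\frac1{2\pi}\int\hat F\varphi\,d\omega=\frac{\hat F(0)+o(1)}{\sqrt{2\pi V}} .$$

Insert (12), (14) and $\Psi(\tau)\ge e^{-A}$ into (10), and let $\beta\downarrow1$, $v\downarrow\bar u$. The resulting constant is $\sqrt{2b(\bar x)}/\sinh\bar u=K(\bar x)$. ∎

*Proof of the lower bound in Theorem 1.* Let $P_0=K(x)e^{-B}/\sqrt{4\pi B}$, and take $s,q,d$ from Lemma 1 at the operating point. In every case of (3) we have $B=Lq+sC$, where $Lq$ is read as zero if $L=\infty$. Consider a panel of size $L$, or of any size if $L=\infty$. Put $\zeta=s(\Gamma-C)$ and $\Delta=\sum_a\langle d(\xi_a)\rangle\ge0$. Then

$$A=B+\zeta-\Delta .$$

We claim that, uniformly over panels,

$$P/P_0+\zeta\ge1-o(1). \tag{15}$$

Suppose that $P/P_0+\zeta\le1-\eta$ along some sequence, with $\eta>0$. Then $\zeta\le1$ and $A\le B+1$, so (11) gives

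$$k\,e^{-\zeta+\Delta+k\Sigma}\le P/P_0\le1-\zeta .$$

It follows that $\zeta$, $\Delta$ and $\Sigma$ are bounded, and that $A=B+O(1)$.

Pass to a subsequence with $x\to x_\infty$ and $\theta\to\theta_\infty$, and take $\bar x$ slightly larger than $x_\infty$. If $x_\infty=\theta_\infty$, then eventually no $|\xi_a|$ exceeds $\bar x$. Otherwise $d(\bar x)$ has a positive limit by Lemma 1, and $\sum_a\Pr(|\xi_a|>\bar x)\le\Delta/d(\bar x)=O(1)$. Lemma 4 applies in both cases. Letting $\bar x\downarrow x_\infty$ gives

$$P/P_0\ge(1-o(1))\,e^{\Delta-\zeta}\ge1-\zeta-o(1),$$

a contradiction. This proves (15).

Averaging (15) as in Lemma 2, we find that every code satisfies $\epsilon/P_0+Eh(\epsilon)\ge1-o(1)$. If $\epsilon\le P_0$, then $h(\epsilon)\le h(P_0)\to0$. Hence $\epsilon\ge(1-o(1))P_0$. ∎

*Proof of the Corollary.* By monotonicity in $L$, it suffices for (5) to consider odd $L$ asymptotic to a constant times the stated power of $\lambda$.

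Let $p<p_c$ and $L\sim\nu\lambda$. If $\nu>1/c(x^*)$, then (4) gives $p_e(\lambda,L)/p_e(\lambda,\infty)\to1$. If $\nu<1/c(x^*)$, then $x$ has a limit above $x^*$ and $B\le Cb(x)/c(x)$, so the ratio diverges.

For the other cases we use the series

$$E_0c(y)-b(y)=\sum_{j\ge2}\gamma_jy^{2j},\qquad \gamma_j=\frac{\alpha_j/\alpha_1-1}{2j},\qquad \gamma_2=\frac{1-2t}{12t}. \tag{16}$$

At $t=1/2$ we have $E_0=1$ and $\gamma_3=1/15$. Let $p\ge p_c$ and $L/\lambda\to\infty$. Then $x^2\sim2E_0\lambda/L$, and the prefactors in (4) for $L$ and for infinitely many sensors agree asymptotically. Thus

$$\ln\frac{p_e(\lambda,L)}{p_e(\lambda,\infty)}=L[E_0c(x)-b(x)]+o(1).$$

The first term is asymptotic to $4\gamma_2E_0^2\lambda^2/L$ above $p_c$, and to $8\lambda^3/(15L^2)$ at $p_c$. This proves (5).

In the setting of (6), $x\to0$, so the left side is $E_0C-B+o(1)$. By Lemma 1, $B/C$ is the maximum of $b(y)/c(y)$ subject to $c(y)\ge C/L$. Put $z=\sqrt\lambda\,c(y)$. As $y\to0$ and $t\to1/2$, (16) gives

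$$C\Big[E_0-\frac{b(y)}{c(y)}\Big]=(1+o(1))\,\frac23\rho z+(1+o(1))\,\frac8{15}z^2 .$$

Minimizing over $z\ge\sqrt\lambda\,C/L$ proves (6). ∎

Theorem 2 needs more than a limit theorem. We will show that, above $p_c$, every panel of large cost has error at least $G(E_0\Gamma)$, with no error term. For this, any advantage of a non-Gaussian panel must be bounded linearly in

$$w=\sum_a\langle\xi_a^4\rangle,$$

however small $w$ is. Write $G(A)=e^{-A}J(A)$, where $J(A)=(4\pi)^{-1/2}\int_0^\infty e^{-r}(A+r)^{-1/2}dr$. Then $J(A)\asymp(1+A)^{-1/2}$ and $0\le-J'/J\le1/(2A)$.

**Lemma 5.** Fix $w_0$. For panels with $w\le w_0$ and $A$ sufficiently large, $P\ge[1-O(w/A)]\,G(A)$.

*Proof.* Since $\Sigma\le w$, Lemma 3 gives $\tau^2=O(w/A)$. Also $\sum_a\langle|\xi_a|^3\rangle=O(\sqrt{Aw})$. The tilting weight is $1+\tau\xi+O(\xi^2)$, so

$$\langle u\rangle_\tau=O(\langle\xi^2\rangle),\qquad \langle u^2\rangle_\tau=\langle\xi^2\rangle+O\big(|\tau|\langle|\xi|^3\rangle+\langle\xi^4\rangle\big).$$

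Summing gives $V=2A+O(w)$. The tilted fourth central moments of the $u_a$ sum to $O(w)$, and the third cumulant of $S$ is $\kappa=O(\sqrt{Vw})$.

We evaluate $\langle f(S)\rangle_\tau=\frac1{2\pi}\int\hat f\varphi\,d\omega$, where $\hat f(\omega)=2/[1-(\tau+i\omega)^2]$. For $|\tau|\le1/2$,

$$\hat f(\omega)=O\big((1+\omega^2)^{-1}\big),\qquad \hat f(\omega)-\hat f(-\omega)=O(|\tau\omega|). \tag{17}$$

Let $T=k\sqrt{V/w}$ with $k$ small. From $1-\cos r\ge r^2/2-r^4/24$ we get $\chi(\omega)\le e^{-V\omega^2/4}$ for $|\omega|\le T$.

Consider first the high frequencies. The function $\chi$ is nonnegative, and is the characteristic function of a compound Poisson law. A triangle function has a nonnegative Fourier transform, so $\int\chi(\omega)(1-|\omega-\omega_0|/T)_+\,d\omega$ is largest at $\omega_0=0$. The integral of $\chi$ over any interval of length $T$ is therefore $O(V^{-1/2})$. With (13) and (17),

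$$\int_{|\omega|>T}|\hat f\varphi|\,d\omega=O\Big(V^{-1/2}\sum_{j\ge1}(jT)^{-2}\Big)=O(wV^{-3/2}). \tag{18}$$

For the low frequencies, we have for all real $\omega$

$$\varphi(\omega)\mathbf 1_{|\omega|\le T}-e^{-V\omega^2/2}\Big(1-\frac{i\kappa\omega^3}6\Big)=O\Big((w\omega^4+Vw\omega^6)\,e^{-V\omega^2/4}\Big). \tag{19}$$

Indeed, if $w\omega^4$ is below a small constant, then $|\omega|\le T$, and Taylor expansion of each factor gives $\ln\varphi=-V\omega^2/2-i\kappa\omega^3/6+O(w\omega^4)$. Otherwise each term on the left of (19) obeys the bound separately, since $|\kappa\omega^3|\le1+\kappa^2\omega^6$.

The right side of (19) integrates to $O(wV^{-5/2})$. By (17), the cubic term contributes $O(|\tau\kappa|V^{-5/2})=O(wV^{-5/2})$. With $N$ a standard normal variable, we conclude that

$$\langle f(S)\rangle_\tau=\langle f(\sqrt VN)\rangle+O(wV^{-3/2}).$$

By the symmetry of $N$,

$$\langle f(\sqrt VN)\rangle\ge\langle e^{-\sqrt V|N|}\rangle=2J(V/2)=2J(A)\,[1+O(w/A)].$$

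Insert this and $\Psi(\tau)\ge e^{-A}$ into (10). ∎

*Proof of the lower bound in Theorem 2.* For $t<1/2$ the $\alpha_j$ increase strictly, so all the $\gamma_j$ in (16) are positive. Hence $E_0\Gamma\ge A+\gamma_2w$, and

$$G(E_0\Gamma)\le e^{-\gamma_2w}G(A).$$

By (11), $P\ge kG(A)$. Thus $P\ge G(E_0\Gamma)$ whenever $w$ exceeds a suitable constant $w_0$. For $w\le w_0$ and large $A$, the same conclusion follows from Lemma 5, because then $1-O(w/A)\ge e^{-\gamma_2w}$. Since $A\asymp\Gamma$, there is a constant $\Gamma_0$ such that

$$P\ge G(E_0\Gamma)\qquad\text{for every panel with }\Gamma\ge\Gamma_0. \tag{20}$$

Now take a code with error $\epsilon$. The function $\Gamma\mapsto G(E_0\Gamma)$ is convex and decreasing; consider its tangent line at $C+h(\epsilon)$. By (20), every panel with $\Gamma\ge\Gamma_0$ lies on or above this line. For $\Gamma<\Gamma_0$, (11) bounds $P$ below by a positive constant, while the line tends to zero uniformly as $\lambda\to\infty$. For large $\lambda$, all panels therefore lie on or above the line. Lemma 2 gives $\epsilon\ge G(E_0[C+h(\epsilon)])$, and we let $\epsilon$ tend to $p_e$.

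Finally, $(\ln G)'$ is bounded for large arguments, and $h(p_e)\le h(G(E_0C))=O(\sqrt\lambda e^{-E_0\lambda})$. This gives (7). ∎

The threshold behavior found by Murayama and Davis is thus a property of the binary aggregation problem itself. Identical sensors, symmetric compression and majority vote are asymptotically optimal, even in the prefactor of the error. Only independent decompression has to be given up. Doing so raises the large-scale exponent from $t$ to $t/(1-t)$ per nat, and lowers the critical noise from $0.211$ to $0.146$. Below $p_c$, about one sensor per $c(x^*)$ nats of capacity is enough. Above $p_c$, any number of sensors $o(\lambda^2)$ loses an unbounded factor in error probability, whatever the code.

Our results allow unlimited block length, and cover even $L$ only through the neighboring odd values. They do not give the exact error at finite capacity. Above $p_c$, the remaining uncertainty in the capacity needed for a small error $p_e$ is the term $h(p_e)$ in Theorem 2.

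---

[1] T. Berger, Z. Zhang, and H. Viswanathan, IEEE Trans. Inf. Theory **42**, 887 (1996).

[2] D. Seo, S. H. Lim, and Y. Kim, arXiv:2310.02537.

[3] Y. Oohama, IEEE Trans. Inf. Theory **44**, 1057 (1998); **51**, 2577 (2005); V. Prabhakaran, D. Tse, and K. Ramchandran, in *Proc. IEEE Int. Symp. Inf. Theory* (2004).

[4] A. B. Wagner and V. Anantharam, arXiv:cs/0511103; IEEE Trans. Inf. Theory **54**, 1919 (2008).

[5] T. A. Courtade and T. Weissman, IEEE Trans. Inf. Theory **60**, 740 (2014).

[6] J. N. Tsitsiklis, Math. Control Signals Syst. **1**, 167 (1988).

[7] T. Murayama and P. Davis, EPL **87**, 48003 (2009); arXiv:0812.2726.

[8] T. Murayama and P. Davis, arXiv:1102.2946.

[9] T. Berger, in *The Information Theory Approach to Communications*, edited by G. Longo (Springer, 1978); S.-Y. Tung, Ph.D. thesis, Cornell University (1978). For many encoders and a hidden source, see Proposition 1 in the arXiv version of [4].

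[10] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31**, 1015 (1960).

[11] I. J. Taneja, Adv. Imaging Electron Phys. **91**, 37 (1995).

[12] S. W. Graham and J. D. Vaaler, Trans. Amer. Math. Soc. **265**, 283 (1981). We use the form in E. Carneiro and J. D. Vaaler, arXiv:0809.4050, Eqs. (1.6), (1.7) and (1.9).

[13] C.-G. Esseen, Z. Wahrsch. Verw. Gebiete **9**, 290 (1968).
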